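# Post-Estimation Adjustments without a Parametric Demand Model: Uniformly Improving the Empirical Monopoly Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Albert, Biggs, Chen and Wang showed that a small post-estimation adjustment asymptotically improves predict-then-optimize (PTO) pricing when the functional form of demand is known. We ask whether that knowledge is needed. Our seller observes $n$ valuations, and PTO posts the price that maximizes empirical revenue. We prove that, above an absolute sample-size threshold, multiplying this price by $1-1/(2n)$ strictly raises expected revenue for every continuous log-concave demand curve. A second adjustment, which acts on near ties in empirical revenue, keeps this guarantee. It also removes a constant fraction of PTO's regret whenever the elasticity is Lipschitz at the optimal price. For valuations in a known bounded range, the shape assumption and the threshold can both be dropped: an explicit rounding rule strictly beats PTO for every atomless distribution and every $n$. Our constants are small and not optimized.

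## 1 Introduction

A firm that prices from data usually estimates demand and then optimizes against the estimate. Albert et al. [1] asked whether the output of this predict-then-optimize (PTO) procedure can be corrected so that expected revenue rises whatever the true demand is. For linear, log-linear and power-law demand, they found that inflating the estimated price sensitivity by a factor $1+\lambda/n$ does so asymptotically. Their coefficient depends on the demand model. Their gain is of order $n^{-2}$, a fraction of order $1/n$ of PTO's regret.

We study the same question when no parametric model is available. The seller sees independent valuations $v_1,\dots,v_n$, rather than the noisy price and demand pairs of [1]. Estimating demand by the empirical distribution and then optimizing gives

$$\hat p=\arg\max_p\; p\cdot\#\{i:v_i\ge p\}. \tag{1}$$

This is the empirical monopoly price, the standard rule for pricing from samples. A uniform improvement must now work over an infinite-dimensional class, which includes revenue curves that are skewed either way, kinked, or nearly flat.

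Two defects of (1) make this possible. First, $\hat p$ is always an observed valuation, so it favors prices at which valuations are dense. At those prices a small markdown wins many buyers. Second, when two distant prices nearly tie, $\hat p$ commits to one of them, although concavity favors a price in between.

Our contributions are:

1. We show that one fixed markdown improves PTO for all continuous log-concave demand curves once $n$ exceeds an absolute threshold (Theorem 1).
2. We add a tie adjustment that keeps this guarantee and removes a constant fraction of the regret on smooth curves (Theorem 2, the main result).
3. For bounded valuations, we improve PTO at every sample size assuming only that there are no atoms (Theorem 3).
4. We show why these guarantees need assumptions on tails and atoms (Proposition 2).

### 1.1 Related Work

The question and the multiplicative form of our first adjustment come from [1].

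Research on pricing from samples mainly studies worst-case ratios and sample complexity [2, 3, 7, 9, 11, 13], or learning rates [10]. Shading has been used there. Huang et al. [11] scale down a single sample to improve the worst-case ratio under log-concave demand, and Guo et al. [9] shade the empirical distribution. Such guarantees allow a rule to lose to (1) on individual distributions. We know of no earlier rule that beats (1) on every distribution in either of our classes.

Lam [14] rules out first-order improvements of empirical optimization for a broad family of methods in smooth problems, and Gotoh et al. [8] obtain second-order gains. Problem (1) lies outside that theory because it has cube-root asymptotics [12]. Smoothing is known to help estimators of this type at a fixed smooth truth [6]. The difficulty in Theorem 2 is to obtain such a gain without losing anywhere else in the class.

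Basu et al. [4] study admissibility of plug-in decisions in Gaussian models. Brown [5] found a contrast between continuous and discrete distributions, similar to ours, in estimating a distribution function. Our Lemma 1 develops the leave-one-out argument behind the monotone optimism of sample optima [15]. Proposition 2(b) uses the stepwise Bayes method [17].

## 2 A Framework for Nonparametric Adjustment

### 2.1 Setup and Assumptions

Valuations are positive, with an atomless distribution $F$. Demand is $q=1-F$, revenue is $R(p)=pq(p)$, and $\mathrm{OPT}=\sup R$. Write

$$N(p)=\#\{i:v_i\ge p\},\qquad Y(p)=pN(p),\qquad M=\max_pY(p).$$

The maximizer $\hat p$ is almost surely unique. For a data-driven price $\pi$, define

$$\mathrm{Gain}(\pi)=\mathbb E R(\pi)-\mathbb E R(\hat p),\qquad \mathrm{Reg}(\pi)=\mathrm{OPT}-\mathbb E R(\pi).$$

**Assumption 1.** *The demand curve $q$ is continuous and log-concave.*

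Equivalently, $F$ has a density $f$ and a nondecreasing hazard rate $h=f/q$. The three demand families of [1] satisfy this assumption. It implies that the optimal price $p^*$ is unique. We take $h$ right-continuous, set it to $\infty$ above the support, and write $\eta(p)=ph(p)$ for the elasticity.

### 2.2 The Markdown Adjustment

**Theorem 1 (Markdown).** *There are absolute constants $c>0$ and $n_0$ such that, for all $n\ge n_0$, all $\lambda\in(0,1/2]$ and all $F$ satisfying Assumption 1,*

$$\mathrm{Gain}\big(\hat p(1-\lambda/n)\big)\ \ge\ c\,\lambda\,n^{-5/3}\,\mathrm{OPT}.$$

Neither the markdown nor $n_0$ depends on $F$. The proof, in Appendix B, compares the prices crossed by the markdown with the prices at which $Y$ first reaches levels just below $M$. Exchangeability controls the expected slope of $R$ at the latter.

### 2.3 The Tie Adjustment

The second adjustment looks for two peaks of $Y$ of almost equal height and moves toward the valley between them. Let $T_0$ be a sufficiently large absolute constant. For each integer $k\ge0$ with $4^k\le n^{1/100}$, set

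$$L=4^{-k}n^{2/3},\quad \delta=L/n,\quad H=\sqrt L,\quad T=4^kT_0,\quad d=\lceil H/T^4\rceil .$$

We add the subscript $k$ when needed. For a center $z>0$, write $z_t=z(1+t\delta)$ and

$$D(p)=N(p)-\frac1p\max_{u\le z}Y(u),\qquad \sigma=\max\{D(p):z_{1/T^2}\le p\le 2z\}.$$

Thus $D(p)$ is the surplus of buyers at $p$ over the number needed to match the best price below $z$. There is a *near tie at $z$* if:

- **(T1)** $D\le -H$ on $(0,z]\setminus[z_{-2},z_{-1}]$;
- **(T2)** $D\le\sigma-H$ on $[z_{1/T^2},2z]\setminus[z_1,z_2]$;
- **(T3)** $-d<\sigma\le d$.

> **Algorithm 1: Markdown and tie adjustment**
>
> **Require:** valuations $v_1,\dots,v_n$ and the PTO price $\hat p$.
>
> **for** each $k\ge 0$ with $4^k\le n^{1/100}$ **do**
>
> - Find the center $z\in\{e^{5j\delta}:j\in\mathbb Z\}$, if any, with $\hat p\in[z_{-2},z_{-1}]\cup[z_1,z_2]$.
> - If it exists and has a near tie, set $s_k=\tfrac14z\delta\,\mathrm{sign}(z-\hat p)$. Otherwise set $s_k=0$.
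>
> **return** $\pi^*=\hat p\,(1-\tfrac1{2n})+\sum_ks_k$.

**Theorem 2 (Uniform First-Order Improvement).** *There are absolute constants $T_0$, $n_0$ and $c>0$ with the following properties.*

*(a) For all $n\ge n_0$ and all $F$ satisfying Assumption 1,*

$$\mathrm{Gain}(\pi^*)\ge c\,n^{-5/3}\,\mathrm{OPT}.$$

*(b) Suppose also that, for some $A\ge1$, we have $|\eta(p)-1|\le A|p/p^*-1|$ for all $p$ within $p^*/A$ of $p^*$ on at least one side. Then, for $n$ above a threshold depending only on $A$,*

$$\mathrm{Reg}(\pi^*)\le(1-cA^{-4})\,\mathrm{Reg}(\hat p).$$

Part (b) covers linear, log-linear and power-law demand, and the algorithm need not know which one it faces.

The proof is in Appendix C. At a near tie, the two peaks win with almost equal probability. The slope of $R$ therefore nearly cancels, and its curvature produces a gain. A single scale can lose when $R$ is steep. In that case, however, its near ties are exponentially rare, and a finer scale gains enough to cover the loss. The markdown covers what remains at the finest scale.

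## 3 Adjustments at Every Sample Size

Suppose now that valuations have a known upper bound, normalized to one.

**Theorem 3 (No Shape Assumption).** *Let $n\ge1$ and $\gamma=1/(20n(n+1))$. Let $\pi$ be $\hat p$ rounded down to the ladder $\{j^{-\gamma}:j\ge1\}$. For every atomless $F$ on $[0,1]$,*

$$\mathrm{Gain}(\pi)\ \ge\ \tfrac12\,\mathbb E\big[(\hat p-\pi)\,q(\hat p)\big]\ >\ 0 .$$

So PTO is inadmissible on this class at every sample size. The guarantee can be extremely small. Concavity gives an explicit polynomial bound. Let $M^-=\max_pp(N(p)-1)$, the best empirical revenue after deleting the highest valuation.

**Proposition 1 (Concave Revenue).** *Let $F$ be atomless on $[0,1]$, with $R$ concave from zero to the top of the support. For every $n\ge1$,*

$$\mathrm{Gain}\Big(\hat p-\frac{M^4-(M^-)^4}{4n^4}\Big)$$

*is strictly positive and at least $(\mathrm{OPT}-1/n)_+^4\,/\,(2n(n+1))$.*

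**Proposition 2 (Limits).** *Fix $n\ge1$.*

*(a) For the regular demand curve $q(p)=1/(1+p)$, every rule with $\pi\le\hat p$ and $\mathbb P(\pi<\hat p)>0$ has negative gain.*

*(b) If a rule has nonnegative gain for all distributions on $[0,1]$, including those with atoms, then it equals $\hat p$ almost surely under every atomless one.*

These results are proved in Appendix D. The proofs of Theorems 1 and 2 give a large $n_0$ and a small $c$. We do not determine their best values, and we report no numerical experiments.

## Appendix A: Two Lemmas

### A.1 An exchange identity

Put $\psi=-R'=pf-q$. Let $p^-$ be the smallest maximizer in the definition of $M^-$, let $\mu=M-M^-$, and let $\tau(m)=\min\{p:Y(p)\ge m\}$. The function $Y$ rises with slope $N\le n$ and jumps only downward. Hence

$$p^-\le\mu\le\hat p,\qquad Y(\tau(m))=m,\qquad \tau(m)\le\hat p-(M-m)/n. \tag{2}$$

A sample point $u<\hat p$ has $u(N(\hat p)+1)<\hat pN(\hat p)$, so

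$$u<\hat p\,(1-1/n). \tag{3}$$

Write $\langle X\rangle=\mathbb E\int_{M^-}^MX(m)\,dm$. Add an independent valuation $v_0$, and let $\bar N$ count the enlarged sample. Let $\bar M=\max_pp(\bar N(p)-1)$, with maximizer $\bar p$, and put $\bar K=\bar N(\bar p)\ge2$.

**Lemma 1.** *Suppose $F$ has a density and finite mean. Let $w(m)\ge0$ be bounded, possibly depending on $v_1,\dots,v_n$. Then*

$$\langle w\,\psi(\tau)\rangle=\mathbb E\Big[\bar Mw(\bar M)\mathbf 1\{v_0=\bar p\}-\int_{M^-}^{\bar M}w\Big], \tag{4}$$

$$0\le\bar M-M^-\le\bar p\,\mathbf 1\{v_0\ge\bar p\}. \tag{5}$$

*For a weight $\bar w\ge0$ that is symmetric in $v_0,\dots,v_n$, the right side of (4) is at least*

$$\frac1{n+1}\mathbb E\Big[\bar M\bar w(\bar M)-\bar K\int_{\bar M-\bar p}^{\bar M}\bar w\Big]. \tag{6}$$

*Proof.* Call $p$ a record if $Y(p)>Y(u)$ for all $u<p$. The map $\tau$ sends $(M^-,M]$ onto the set $\mathcal W$ of records with $Y>M^-$, and $dm=N(p)\,dp$.

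The function $p(\bar N(p)-1)$ equals $Y(p)$ for $p\le v_0$ and $p(N(p)-1)$ for $p>v_0$. So almost surely $v_0=\bar p$ exactly when $v_0\in\mathcal W$, and then $\bar M=Y(v_0)$. Therefore $\langle w\,\tau f(\tau)\rangle=\mathbb E\int_{\mathcal W}w(Y)Yf\,dp$ is the first term of (4).

For $m\in(M^-,M]$, we have $v_0\ge\tau(m)$ exactly when $m\le\bar M$. This identifies $\langle w\,q(\tau)\rangle$ with the second term.

Inequality (5) follows from $M^-\ge\bar p(N(\bar p)-1)$. Given the unordered enlarged sample, $v_0$ is uniform on its points, which gives (6). ∎

### A.2 Localization

From here through Appendix C, Assumption 1 holds and prices are scaled so that $p^*=1$. The constants $c,C>0$ are absolute, $n$ is large, and $o(1)$ is uniform in $F$. We have $h\le1$ below $1$ and $h\ge1$ from $1$ on. Consequently

$$\mathrm{OPT}=q(1)\ge e^{-1},\qquad |\eta(p)-1|\ge|p-1|,\qquad R(p)\le \mathrm{OPT}\,pe^{1-p},\qquad \psi=q(\eta-1).$$

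Let $\mathcal E$ be the event that $\sup|N/n-q|\le n^{-1/2}\log n$ and $\max_iv_i\le\log^2n$. The inequality $\mathbb P(\sup|N/n-q|>u)\le2e^{-2nu^2}$ of [16], together with $q(p)\le e^{1-p}$, shows that $\mathbb P(\mathcal E^c)$ decays faster than every power of $n$.

Let $\mathcal S=\{p:Y(p)\ge M-n^{1/3}\}$. On $\mathcal E$, this set contains $\hat p$, $p^-$, and $\tau(m)$ for $m\in(M^-,M]$. Its points have $\mathrm{OPT}-R\le3n^{-1/2}\log^3n$. So on $\mathcal E$, throughout the convex hull of $\mathcal S$,

$$|p-1|\le n^{-1/5},\qquad q(p)=\mathrm{OPT}+o(1),\qquad N(p)/n=\mathrm{OPT}+o(1). \tag{7}$$

On the interval $\mathcal N=\{p\in[\tfrac12,2]:q(p)\ge\tfrac14\}$, define

$$\Xi_x(p)=Y(p)-Y(x)-n(R(p)-R(x)),\qquad t_x(p)=n|p-x|+n|F(p)-F(x)|.$$

Since $f\le2\eta$ there,

$$|\psi|\ge\tfrac1{20}\min(|\eta-1|,1)\,(1+f)\quad\text{on }\mathcal N. \tag{8}$$

**Lemma 2.** *(a) For $x\in\mathcal N$, $0<\theta\le1$ and $0<t_0\le3n$,*

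$$\mathbb P\big(\exists p\in\mathcal N:|\Xi_x(p)|>\theta\max(t_x(p),t_0)\big)\le Ce^{-c\theta^2t_0}.$$

*(b) Let $U\ge1$. On $\mathcal E$, outside an event of probability $Ce^{-cU^3}$, we have $M-Y(1)\le CU^2n^{1/3}$, and every $p\in\mathcal S$ satisfies*

$$|p-1|\le Un^{-1/3},\qquad n(\mathrm{OPT}-R(p))\le CU^2n^{1/3}.$$

*Proof.* (a) Write $\Xi_x(p)$ as $(p-x)(N(x)-nq(x))$ plus $p$ times a centered count of the points between $x$ and $p$. Hoeffding's inequality handles the first term.

For $n$ uniform points, let $\alpha(s)$ be the centered count in $[0,s]$. For $\epsilon\le1$,

$$\mathbb P\Big(\sup_{s\le t/n}|\alpha(s)|>\epsilon t\Big)\le Ce^{-c\epsilon^2t}.$$

When $t\le n/2$, this is Doob's inequality for the martingale $\alpha(s)/(1-s)$ with Bernstein's exponential moment bound. For larger $t$ it follows from [16]. Sum over $t=2^jt_0$.

(b) We may assume that $U$ is large and at most $n^{1/3}$. Put $\theta=Un^{-1/3}/10$ and $t_0=10n\theta$. The set $\{|\eta-1|\le\theta\}$ lies within $\theta$ of $1$, so (8) gives

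$$n(\mathrm{OPT}-R(p))\ge\tfrac{\theta}{20}\big(t_1(p)-5n\theta\big).$$

For $p\in\mathcal S$, the left side is at most $\Xi_1(p)+n^{1/3}$. Applying (a) with $\theta/80$ excludes $t_1(p)>t_0$ and gives $\Xi_1(p)\le\theta t_0$. All three bounds follow. ∎

In particular, $\mathrm{Reg}(\hat p)\le Cn^{-2/3}$.

## Appendix B: Proof of Theorem 1

Let $\chi=\min(\eta,\tfrac32)-1$ and $\xi(m)=\hat p-\lambda(M-m)/n$. By (2), $\tau\le\xi\le\hat p$. Define

$$S=\langle\psi(\tau)\rangle,\quad I=\langle\psi(\tau)\chi(\tau)\rangle,\quad J=\langle\chi(\hat p)-\chi(\tau)\rangle,\quad J'=\langle\mathbf 1_{\mathcal E}(\eta(\xi)-\eta(\tau))\rangle .$$

The last three are nonnegative. We have

$$\frac n\lambda\,\mathrm{Gain}=\langle\psi(\xi)\rangle+\mathbb E\int_\mu^{\hat p}\psi(\hat p-\lambda r/n)\,dr. \tag{9}$$

Note that $\psi\ge-1$ and $\int_{M^-}^M|\psi(\tau)|\,dm\le M+\hat p$. So $\mathcal E^c$ costs at most $C/n$ in each estimate below.

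**Step 1: $S\ge-C/n$ and $I\le J+S/2+C/n$.**

Use (4) with $w=g(\tau)$, where $g\ge0$ is bounded and nonincreasing. If $\bar M>M^-$, then $v_0\ge\bar p$, so $\bar p$ is a record and $\bar p\le\hat p$. By (5),

$$\int_{M^-}^{\bar M}g(\tau)\,dm\le\bar p\,g(\bar p)\mathbf 1\{v_0\ge\bar p\}+\int_{M^-}^M\big(g(\tau)-g(\hat p)\big)dm .$$

Exchangeability and $\bar M=(\bar K-1)\bar p$ now give

$$\langle g(\tau)\psi(\tau)\rangle\ge-\frac{\mathbb E[\bar p\,g(\bar p)]}{n+1}-\langle g(\tau)-g(\hat p)\rangle .$$

Here $\mathbb E\bar p\le C$, by (7) at sample size $n+1$. Take $g=1$ and then $g=\tfrac12-\chi$.

**Step 2: $I\ge cn^{-2/3}$.**

Let $x=1-Un^{-1/3}$, $a=n(R(1)-R(x))$, $B=U'n^{1/3}$ and $W(t)=\max(0,\min(2,1+t))$. Set

$$w(m)=W\Big(\frac{m-Y(x)-a}B\Big),\qquad \bar w(m)=W\Big(\frac{m-x(\bar N(x)-1)-a}B\Big).$$

These weights agree when $v_0\ge x$, and they always differ by at most $1/B$. Only $v_0\ge\bar p$ contributes to (4). So replacing $w$ by $\bar w$ there costs at most $2\,\mathbb P(\bar p<x)/B$. By Lemma 2(b), we can fix $U$ so that $\mathbb P(\bar p<x)\le1/256$.

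The variable $\bar N(1)-x\bar N(x)$ has mean $a+O(1)$ and variance $O(n^{2/3})$. By this, (7) and Lemma 2(b), we can fix $U'$ so that with probability at least $1/2$,

$$\bar K\ge\tfrac{n+1}4,\qquad \tfrac12\le\bar p\le2,\qquad |\bar M-x(\bar N(x)-1)-a|\le B-2 .$$

The bracket in (6) equals

$$\bar K\int_{\bar M-\bar p}^{\bar M}\big(\bar w(\bar M)-\bar w(m)\big)dm-\bar p\,\bar w(\bar M).$$

The integral is nonnegative, and it equals $\bar p^2/(2B)$ on the event above. Hence

$$2\langle|\psi(\tau)|\rangle\ge\langle w\psi(\tau)\rangle\ge\frac1{128B}-\frac Cn .$$

For $0<\epsilon\le1/2$ we have $|\psi|\le\psi\chi/\epsilon+\epsilon$. Taking $\epsilon$ to be a small multiple of $n^{-1/3}$ proves the claim.

**Step 3: $\langle\psi(\xi)\rangle\ge S+J'/6-o(I)-C/n$.**

Put $\Delta\eta=\eta(\xi)-\eta(\tau)\ge\int_\tau^\xi h$. Then

$$\psi(\xi)-\psi(\tau)=q(\xi)\Delta\eta-(q(\tau)-q(\xi))(\eta(\tau)-1).$$

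Work on $\mathcal E$. If $\eta(\tau)<3/2$, the subtracted term is at most $q(\tau)\Delta\eta/2$, and $q(\xi)-q(\tau)/2\ge1/6$ by (7). If $\eta(\tau)\ge3/2$, the subtracted term is $o(1)\,\psi(\tau)\chi(\tau)$, again by (7).

**Step 4: $J\le CJ'+C/n$.**

For $p\le\hat p$, put $y=n(\hat p-p)$. Let $\ell(p)$ and $\ell'(p)$ be the lengths of the sets of $m\in(M^-,M]$ with $\tau<p\le\hat p$ and with $\tau<p\le\xi$, respectively. Then

$$J=\mathbb E\int\ell\,d\chi,\qquad J'=\mathbb E[\mathbf 1_{\mathcal E}\Gamma],\qquad\text{where }\Gamma=\int\ell'\,d\eta .$$

In the variable $r=M-m$, the set $\{\tau<p\}$ is an interval from some $r_0\le y$ to $\mu$. Also $\xi\ge p$ whenever $r\le2y$. Thus $\ell'\ge\min(\ell,y)$ and $\ell\ge\mu-y$.

On $\mathcal E$ we have $\mu\in[\tfrac12,2]$. So $\ell'\ge\ell/8$ if $y>1/4$, and $\ell'\ge y$ if $y\le1/4$. Writing $\mathcal B_p=\{0\le y\le1/4\}$ and using $d\chi\le d\eta$, we get

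$$J\le8J'+2\int\mathbb P(\mathcal B_p\cap\mathcal E)\,d\chi(p)+C/n. \tag{10}$$

Let $p\ge1/2$ lie in the support of $d\chi$, so that $\eta(p-)\le3/2$. Put $\Lambda=n\int_p^{\hat p}h$. On $\mathcal B_p\cap\mathcal E$,

$$\Lambda\le2n\int_p^{\hat p}\eta=2y\,\eta(p-)+2\int_{[p,\hat p]}n(\hat p-u)\,d\eta(u)\le3y+2\Gamma .$$

The measure $d\chi$ has mass $3/2$. Therefore, on $\mathcal E$,

$$\int\mathbf 1_{\mathcal B_p}(y+\Lambda)\,d\chi(p)\le7\Gamma .$$

By (10), it remains to show that

$$\mathbb P\big(y+\Lambda<\tfrac1{16}\,\big|\,\mathcal B_p\big)\le\tfrac12. \tag{11}$$

Condition on the sample points below $p$, leaving $j\ge1$ points above it. Let $X$ be the smallest of these. By (3), $\hat p=X$ on $\mathcal B_p$.

The probability that $\hat p=X$ given $X=x$ is nondecreasing in $x$. Indeed, the revenue $jx$ increases with $x$. The other $j-1$ ratios $v/x$ are independent with survival function $\exp(-\int_1^t\eta(xr)\,dr/r)$, which is nonincreasing in $x$. It therefore suffices to prove (11) with $X$ in place of $\hat p$.

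View $\Lambda$ as a convex function of $y$. Then $\mathbb P(n(X-p)\le y)=1-e^{-j\Lambda(y)/n}$. Let $y_0+\Lambda(y_0)=1/16$ and $t=j\Lambda(y_0)/n\le1/16$. Convexity gives $\Lambda(1/4)\ge4\Lambda(y_0)$. So the conditional probability is zero if $t=0$, and otherwise is at most $t/(1-e^{-4t})\le1/2$.

**Step 5: the last term of (9) is at least $-o(I+J)-C/n$.**

If $\mu<\hat p$, then $p^-<\hat p$, and by (3) the marked-down price exceeds $p^-$. So the integral is at least $-b(\hat p-p^-)$, where $b=\max(0,-\chi(p^-))$.

Work on $\mathcal E$. The levels $m\in(M^-,M^-+p^-]$ have $\tau(m)\le p^-$ and total length at least $1/2$. There are two cases.

- If $b\ge n^{-1/10}$, then $b(\hat p-p^-)\le2n^{-1/10}b^2$. On those levels, $\psi(\tau)\chi(\tau)\ge b^2/3$.
- If $0<b<n^{-1/10}$, then $\eta(\hat p)\ge\eta(p^-)\hat p/p^-$ gives $\chi(\hat p)-\chi(\tau)\ge(\hat p-p^-)/2$ on those levels.

The two cases cost $o(I)$ and $o(J)$, respectively.

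**Conclusion.** Steps 3 to 5 give

$$\frac n\lambda\mathrm{Gain}\ge S+cJ-o(I+J)-\frac Cn.$$

Step 1 gives $S+cJ\ge c'(I+J)-C/n$. Step 2 completes the proof. ∎

## Appendix C: Proof of Theorem 2

Scaling to $p^*=1$ only shifts the grids, and the argument holds for every shift. The constants $c,C$ do not depend on $T_0$. We take $T_0$ large, and then $n$ large.

Let $x_k=\hat p(1-\frac1{2n})+\sum_{j\ge k}s_j$ and $G_k=n\,\mathbb E[R(x_k)-R(x_{k+1})]$. By Theorem 1,

$$\mathrm{Gain}(\pi^*)\ge cn^{-5/3}+\frac1n\sum_kG_k. \tag{12}$$

**Step 1: the possible loss from a step.**

Suppose that $\mathcal E$ holds and $s_k\neq0$. By (T1)–(T3), each of the windows $[z_{-2},z_{-1}]$ and $[z_1,z_2]$ contains a *peak*, meaning a price with $Y\ge M-5d$. Peaks belong to $\mathcal S$.

The step sizes decrease geometrically, so $|x_{k+1}-\hat p|\le z\delta/10$. The move from $x_{k+1}$ to $x_k$ therefore stays on one side of $[z_{-1/2},z_{1/2}]$.

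Every step points toward a peak, and its distance to that peak exceeds the combined size of it and all finer steps. So all $x_k$ lie in $[\min\mathcal S-1/n,\ \max\mathcal S]$. Since $R$ is unimodal and $R'\le1$, Lemma 2(b) and Cauchy–Schwarz give, for every event $\mathcal A\subset\mathcal E$,

$$n\,\mathbb E[R(x_k)-R(x_{k+1});\mathcal A]\ge-Cn^{1/3}\,\mathbb P(\mathcal A)^{1/2}. \tag{13}$$

Let $\mathcal P_\theta$ be the smallest closed interval containing $1$ and $\{|\eta-1|\le\theta\}$. For $1/H\le\theta\le1/10$,

$$\mathbb P\big(\mathcal E,\ \text{some peak is at distance}\ge\delta/3\text{ from }\mathcal P_\theta\big)\le Ce^{-c\theta^2L}. \tag{14}$$

To see this, let $p$ be such a peak and $x$ the nearest endpoint of $\mathcal P_\theta$. Then $t_x(p)\ge L/3$, and (8) gives $\Xi_x(p)\ge\theta t_x(p)/20-5d\ge\theta t_x(p)/40$. Apply Lemma 2(a) at both endpoints.

**Step 2: balance at a flat center.**

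Put $\theta=\sqrt T/H$. Call a center $z$ *flat* if $|\eta-1|\le\theta$ on $[z_{-1/2},z_{1/2}]$. Flat centers lie within $\theta$ of $1$. Since $\delta H=8^{-k}$, there are at most $CT^2$ of them. Fix one.

Define $x^\circ$ by $q(x^\circ)=\mathrm{OPT}/2$. Then $x^\circ\le1+\log2$, and $R\le0.85\,\mathrm{OPT}$ beyond $x^\circ$. On $\mathcal E$ we thus have $D\le-cn$ on $[x^\circ,2z]$. So replacing $2z$ by $x^\circ$ in the definitions of $\sigma$ and (T2) does not change the near-tie event on $\mathcal E$. Call the modified event $\mathcal T_z$. Split it into $\mathcal T_z^+$, where $\sigma>0$, and $\mathcal T_z^-$, where $\sigma\le0$.

Let $Z=[z,z_{1/T^2})$ and $L'=L/T^2$. Condition on the sample points outside $Z\cup[x^\circ,\infty)$. On $\mathcal E$, at least $n/10$ points remain. In that case the count $V$ in $Z$ is binomial, with mean and variance of order $L'$.

The conditioning determines $D$ on $(0,z]$ and $D+V$ on $[z_{1/T^2},x^\circ]$. It therefore determines (T1), (T2) and $\sigma+V$. When (T1) and (T2) hold, $\mathcal T_z^+$ and $\mathcal T_z^-$ correspond to adjacent blocks of $d$ integer values of $V$.

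If both blocks lie more than $\sqrt{TL'}$ from the conditional mean, their probability is at most $Ce^{-cT}$ by Bernstein's inequality. Otherwise, consecutive binomial probabilities in these blocks have ratio $1+O(\sqrt{T/L'})$. Since $d\sqrt{T/L'}\le2T^{-5/2}$,

$$|\mathbb P(\mathcal T_z^+)-\mathbb P(\mathcal T_z^-)|\le CT^{-5/2}\,\mathbb P(\mathcal T_z)+Ce^{-cT}+\mathbb P(\mathcal E^c). \tag{15}$$

Next, Lemma 2(a) with $t_0=3L'$ gives $|\Xi_z|\le H/4$ on $Z$, except with probability $Ce^{-cT^2}$. The drift of $Y$ across $Z$ is at most $C\theta L'\le H/4$. Together with (T1), these bounds exclude $\hat p\in Z$. Then $\mathcal T_z^+$ places $\hat p$ in the right window, and $\mathcal T_z^-$ places it in the left window. So, up to probability $Ce^{-cT}+\mathbb P(\mathcal E^c)$, these are the events that the algorithm steps down and up at $z$.

**Step 3: the gain at one scale.**

Because $d\eta\ge h\,dp$, we have $d\psi\ge f(2-\eta)\,dp$. At a flat center this gives

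$$\psi(u)\le\psi(z)-c\delta\quad\text{for }u\le z_{-1/2}.$$

It also gives $\psi(u)\ge\psi(z)+c\delta$ for $u\ge z_{1/2}$ with $\eta(u)\le2$. On $\mathcal E$, the same bound holds when $\eta(u)>2$ and $u\le\max\mathcal S$, since then $\psi(u)\ge q(u)\ge1/3$.

A step of length $\rho=z\delta/4$ therefore earns at least $\rho(c\delta+\psi(z))$ if it goes down, and at least $\rho(c\delta-\psi(z))$ if it goes up. We have

$$|\psi(z)|\,T^{-5/2}\le \frac{1}{T^2H}\le\frac{\delta}{T_0^2}.$$

So for large $T_0$, the curvature term $c\delta$ absorbs the first term of (15). The remaining errors, summed over flat centers, cost at most $Cn^{1/3}e^{-cT}+n^{-3}$.

By (14), a step at a non-flat center occurs on $\mathcal E$ with probability at most $Ce^{-cT}$. We bound its loss by (13). Since $n\delta^2=16^{-k}n^{1/3}$,

$$G_k\ge c\,16^{-k}n^{1/3}\sum_{z\text{ flat}}\mathbb P(\mathcal T_z)-Cn^{1/3}e^{-cT_k}-n^{-2}. \tag{16}$$

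**Step 4: the scale at which ties are common.**

Let $k^*$ be the smallest scale used by the algorithm for which $|\eta-1|\le1/H_k$ throughout $[1-10\delta_k,1)$ or throughout $[1,1+10\delta_k]$. If there is none, let $k^*$ be the first unused scale. Since $|\eta-1|\ge|p-1|$, we have $k^*\ge1$.

For $\theta=1/H_{k^*-1}$, the interval $\mathcal P_\theta$ lies within $10\delta_{k^*-1}$ of $1$. A step at a scale $k\le k^*-4$ therefore requires a peak at distance at least $\delta_k/3$ from $\mathcal P_\theta$. By (13) and (14),

$$G_k\ge-Cn^{1/3}\exp(-c\,4^{k^*-k})-n^{-2}\qquad(k\le k^*-4). \tag{17}$$

Suppose the algorithm uses scale $k^*$, and work at that scale. Let $\mathcal I$ be the interval of length $10\delta$ in the definition of $k^*$. Some grid center has $[z_{-2},z_2]$ in the interior of $\mathcal I$, and that center is flat. We claim that

$$\mathbb P(\mathcal T_z)\ge c\,d/H. \tag{18}$$

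*Two peaks occur with constant probability.* Put $W(p)=(Y(p)-Y(1))/H$. Minimality of $k^*$ and (8) give

$$n(\mathrm{OPT}-R(p))\ge c\,(t_1(p)-CL)/H\quad\text{on }\mathcal N.$$

Apply Lemma 2(a) with $\theta=c/H$ and $t_0$ a large multiple of $L$. Together with (7) and Chebyshev's inequality, this gives an absolute $U$ for which the following hold jointly with probability at least $1/2$:

- $W\le U$ outside $\mathcal I$, and $|W|\le U$ at its endpoints;
- the count in $\mathcal I$ is within $UH$ of its mean;
- $|N(1)-nq(1)|\le U\sqrt n$.

These conditions depend only on the sample points outside $\mathcal I$. Condition on those points.

In the coordinate $(p-1)/\delta$, the restriction of $W$ to $\mathcal I$ is a $C$-Lipschitz conditional mean plus a scaled empirical bridge. The bridge comes from order $L$ independent points with asymptotically uniform density. By Donsker's theorem, it converges along subsequences to a Brownian bridge whose variance parameter is bounded above and below. That process has full support among continuous paths vanishing at both ends.

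By compactness of the possible means, $W$ therefore stays within $1/100$ of a prescribed $C$-Lipschitz path with the correct endpoints, with probability at least $c$. Choose a path that is at most $U$ outside the two windows, with maximum $U+10$ in the left window and $U+10+\frac34$ in the right. We conclude that, with probability at least $c$,

$$\text{(T1) holds},\qquad\text{(T2) holds with margin }3H,\qquad H/2<\sigma\le H. \tag{19}$$

*The peaks can be brought to a near tie.* Let $Z^*=[z_{1/2},z_1)$, and now condition on the points outside $Z^*\cup[x^\circ,\infty)$. The count $V^*$ in $Z^*$ is binomial, with variance of order $H^2$ outside a negligible event. By Chebyshev's inequality, we may add to (19) the requirement that $V^*$ is within $CH$ of its conditional mean. Choose an integer $i\le H$ for which this event together with $\sigma\in(i,i+1]$ has probability at least $c/H$.

For $j\in\{i-d+1,\dots,i\}$, couple the counts $V^*$ and $V^*+j$ by adding $j$ independent points to $Z^*$. This lowers $D$ by $j$ on $[z_1,x^\circ]$ and by at most $j$ on $Z^*$, and leaves it unchanged further left. It turns (19) into $\mathcal T_z$ with $\sigma\in(i-j,i-j+1]$.

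Since $j\le H$, the binomial probability of the new count is at least $c$ times that of the old one. The resulting $d$ events are disjoint, which proves (18).

**Step 5: summing over scales.**

Put $X=\sqrt{T_0}\,2^{k^*}$. Then $\max(T_k,4^{k^*-k})\ge(T_k+X)/2$. Using the better of (16) and (17) at each scale, the negative terms sum to at most $Cn^{1/3}e^{-cX}+1/n$.

If $k^*$ is unused, then $X\ge n^{1/200}$, so $\sum_kG_k\ge-2/n$.

Otherwise, (16) and (18) supply a positive term of at least

$$c\,T_0^{-4}\,2^{-12k^*}n^{1/3}\ \ge\ c\,X^{-12}n^{1/3}.$$

Fix $T_0$ so large that $Ce^{-cX}\le\frac12cX^{-12}$ for all $X\ge\sqrt{T_0}$. Then

$$\sum_kG_k\ge c'\,2^{-12k^*}n^{1/3}-1/n .$$

In both cases, (12) proves part (a).

Under the hypothesis of (b), the first $k$ with $8^k\ge10A$ meets the condition defining $k^*$ once $n$ is large in terms of $A$. Thus $8^{k^*}\le80A$ and $\mathrm{Gain}(\pi^*)\ge cA^{-4}n^{-2/3}$. Since $\mathrm{Reg}(\hat p)\le Cn^{-2/3}$, part (b) follows. ∎

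## Appendix D: Proofs for Section 3

**Proof of Theorem 3.** Let $Q=n(n+1)$ and $\Psi(p)=\mathbb E[q(\hat p);\hat p\ge p]$. This function is continuous. We first show that

$$-d\Psi\le Q\,\Psi\,dF/q. \tag{20}$$

Put $\phi(p)=\mathbb P(\hat p=p\mid v_1=p)$, so that $-d\Psi=nq\phi\,dF$. Let $\mathcal A_p$ be the event that $N(p)\ge1$ and $Y(p)\ge Y(u)$ for all $u\le p$.

Moving $v_1$ upward from $p$ leaves $Y$ unchanged on $[0,p]$. Hence $q(p)\phi(p)\le\mathbb P(\mathcal A_p)$. On $\mathcal A_p$ we have $\hat p\ge p$. This event is determined by the sample points below $p$, and given those points, $q(\max_iv_i)$ has mean $q(p)/(N(p)+1)$. Therefore $\Psi(p)\ge q(p)\mathbb P(\mathcal A_p)/(n+1)$. Combining the two bounds proves (20).

For $x\le p$ with $q(p)>0$, integrating (20) gives

$$\Psi(x)-\Psi(p)\le Q\,\Psi(x)\,\frac{q(x)-q(p)}{q(p)} . \tag{21}$$

Let $a_j=j^{-\gamma}$, $w_j=a_j-a_{j+1}$, $\Delta_j=\Psi(a_{j+1})-\Psi(a_j)$ and $\Psi_j=\sum_{i\le j}\Delta_i$. On the cell $\hat p\in(a_{j+1},a_j)$,

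$$R(\pi)-R(\hat p)=a_{j+1}\big(q(a_{j+1})-q(\hat p)\big)-(\hat p-\pi)q(\hat p).$$

Integrate (21) against $-d\Psi$ over the cell. A cell of positive probability then contributes at least

$$\frac{a_{j+1}\Delta_j^2}{2Q\Psi_j}-w_j\Delta_j\ \ge\ w_j\Delta_j-\frac{2Qw_j^2}{a_{j+1}}\Psi_j ,$$

where the inequality completes a square, as in the proof of Hardy's inequality. Summing over cells gives

$$\mathrm{Gain}(\pi)\ge\sum_i\Delta_i\Big(w_i-2Q\sum_{j\ge i}\frac{w_j^2}{a_{j+1}}\Big).$$

We have $w_j/a_{j+1}\le\gamma/j$ and $\gamma(j+1)^{-1-\gamma}\le w_j\le\gamma j^{-1-\gamma}$. So the inner sum is at most $2\gamma^2i^{-1-\gamma}\le5\gamma w_i$. Since $10Q\gamma=1/2$,

$$\mathrm{Gain}(\pi)\ge\tfrac12\sum_iw_i\Delta_i\ge\tfrac12\mathbb E[(\hat p-\pi)q(\hat p)].$$

Both factors in the last expectation are almost surely positive. ∎

**Proof of Proposition 1.** Concavity implies that $F$ has a density and that $\psi$ is nondecreasing up to the top of the support. Take $w(m)=(m/n)^3$, which is at most one on $[0,n]$, and put $\xi(m)=\hat p-\frac1n\int_m^Mw$. The adjusted price is $\xi(M^-)$, and $\xi\ge\tau$ by (2). Hence

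$$\mathrm{Gain}=\tfrac1n\langle w\,\psi(\xi)\rangle\ge\tfrac1n\langle w\,\psi(\tau)\rangle .$$

With $j=\bar K-1\ge1$, the bracket in (6) equals

$$\frac{\bar p^4}{n^3}\Big(\frac{j^3}2+\frac{(2j-1)(j-1)}4\Big)\ \ge\ \frac12\Big(\frac{\bar M}n\Big)^4>0 .$$

Finally, $\mathbb E\bar M\ge(n+1)\mathrm{OPT}-1$. Jensen's inequality gives the stated bound. ∎

**Proof of Proposition 2.** (a) Here $R(p)=p/(1+p)$ is strictly increasing.

(b) Consider positive values $a_1,\dots,a_k$ with pairwise irrational ratios. Every sample from them has a unique empirical maximizer. We show by induction on $k$ that $\pi=\hat p$ on all such samples.

Give the values probabilities $\theta_1,\dots,\theta_k$. By induction, samples that omit a value contribute nothing to the gain. Divide the nonnegative gain by $\prod_j\theta_j$ and integrate over the simplex. The Dirichlet$(n_1,\dots,n_k)$ distribution has means $n_j/n$. So a sample with counts $n_j\ge1$ contributes a positive multiple of $Y(\pi)-Y(\hat p)\le0$. Every such term must vanish, which completes the induction.

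Under an atomless distribution, the sample has pairwise irrational ratios almost surely. ∎
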